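\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\FKSS}{\textsc{FKSS}}

\title{A Simple Greedy Proof of the Logarithmic Approximations\\ for Fair $k$-Set Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair $k$-set selection, one is given a bipartite graph $G=(L\cup R,E)$ with non-negative weights on $R$. The task is to choose $k$ vertices of $R$ while keeping the heaviest chosen neighborhood of a vertex of $L$ as light as possible. Li, Xu and Zhang obtained randomized approximation ratios of $O(\frac{\log n}{\log\log n})$ on $n$-vertex graphs and $O(\log\Delta)$ on graphs of maximum degree $\Delta$. They round a linear program, using pipage rounding for the first bound and the Lov\'asz Local Lemma for the second.

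We derive both bounds from one greedy rule: always add the vertex that keeps the $\ell_p$-norm of the loads smallest, for a suitable logarithmic $p$. The algorithm is deterministic, and it needs neither a linear program nor a guess of the optimum. Its analysis is a page of elementary inequalities and gives the stronger ratio $O(\frac{\log\Delta}{\log\log\Delta})$.
\end{abstract}

\section{Introduction}

Fair $k$-set selection (\FKSS) asks for $k$ members of a weighted set family that put little weight on every single element. In the incidence graph $G=(L\cup R,E)$, the elements form $L$ and the sets form $R$. The \emph{disagreement} of an element is the total weight of its selected neighbors, and the largest disagreement is to be minimized. For example, a city that must open $k$ unpopular facilities may wish to limit the burden on the worst affected resident.

The problem was formulated by Li, Xu and Zhang~\cite{LXZ25}. Their central results are two approximation guarantees (Main Results 2 and 3 of~\cite{LXZ25}, extended to weights in Section~6 there).
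\begin{itemize}
\item {\bf General graphs.} A randomized polynomial-time algorithm has ratio $O(\frac{\log n}{\log\log n})$ with probability at least $1-\frac1n$. It guesses the optimum, discards heavy vertices, solves a linear program (LP), and applies pipage rounding~\cite{CVZ10}. The analysis uses a Chernoff bound for negatively correlated variables.
\item {\bf Bounded degree.} A randomized algorithm has ratio $O(\log\Delta)$ and polynomial expected running time. It rounds the same LP in three phases. One family of bad events controls the disagreements, a second controls the number of selected vertices, and the constructive Lov\'asz Local Lemma~\cite{MT10} avoids both.
\end{itemize}
In both proofs, much of the effort goes into selecting enough vertices while retaining concentration. This difficulty disappears if the vertices are chosen greedily, one at a time.

\subsection{Our Contributions}

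\paragraph{Main Result (Theorem~\ref{thm:main}).}
For arbitrary non-negative weights, a deterministic polynomial-time greedy algorithm for \FKSS{} has approximation ratio $O(\frac{\log D}{\log\log D})$, where $D=\max\{3,\min\{\Delta,|L|\}\}$.

\medskip
This implies both guarantees above and improves the second by a factor of order $\log\log\Delta$. The proof uses no probability and no outside theorem. It rests on two observations.

First, we follow only those greedy choices that lie outside a fixed optimal solution. If there are $r$ of them, then $r$ optimal vertices stay available during the entire run, and the same $r$ competitors can be used in every step. Second, we bound the cost of \emph{each step}, and not only the total cost. An element is affected by at most $\Delta$ steps, so the bound on its disagreement does not involve the size of the graph. This observation takes the place of the Local Lemma.

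Section~\ref{sec:ext} shows that the argument also handles edge-dependent weights, the $\ell_p$-norm objective for integers $p\ge2$, and comparison with the LP of~\cite{LXZ25}. We do not revisit the hardness result or the exact algorithms of that paper.

\subsection{Other Related Works}

\FKSS{} is a special case of the Min-Max Selecting Items problem from robust optimization, with the elements as scenarios. For $K$ scenarios, Doerr~\cite{Doerr13} gave a deterministic $O(\frac{\log K}{\log\log K})$-approximation and a matching integrality gap. His is the shortest earlier proof we know of the bound for general graphs. It solves an LP inside a binary search and invokes a derandomized dependent rounding theorem, and it gives no bound in terms of $\Delta$.

For minimax integer programs with assignment constraints and at most $\Delta$ non-zeros per column, rounding losses of order $\frac{\log\Delta}{\log\log\Delta}$ are known. Srinivasan~\cite{Sri06} proved their existence by extending the Local Lemma, and Harris and Srinivasan~\cite{HS19} obtained them algorithmically by partial resampling. Sampling from an LP solution and then deleting offending items~\cite{BKNS10} is another standard way to exploit column sparsity. We expect that these rounding methods can also be adapted to give our ratio, and we regard the proof as the main contribution of this paper.

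Several ingredients are borrowed. The greedy rule for the $\ell_p$-norm comes from online load balancing, where Awerbuch et al.~\cite{AAG95} showed that it is $O(p)$-competitive. Bounding the growth of a potential by comparing a greedy step with an average piece of the optimum is classical. The closest instance we know is Young's oblivious rounding~\cite{Young95}, whose integer packing algorithm may select an item repeatedly and has a guarantee depending on the number of constraints. Lemma~\ref{lem:scalar} is a crude form of an estimate from polynomial congestion games, where the root of $(x+1)^{p-1}=x^p$ determines the price of anarchy in the weighted case~\cite{ADGMS11}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and proves one numerical inequality. Section~\ref{sec:greedy} presents the algorithm and completes the proof of the main result. Section~\ref{sec:ext} contains the extensions, on which nothing else depends.

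\section{Preliminaries}
\label{sec:prelim}

An instance of \FKSS{} is a bipartite graph $G=(L\cup R,E)$, a weight $w_v\ge0$ for each $v\in R$, and an integer $1\le k\le|R|$. We write $N(\cdot)$ for the neighborhood of a vertex or a vertex set, $\Delta$ for the maximum degree over both sides, and $A+v$ for $A\cup\{v\}$. For $u\in L$ and $A\subseteq R$, let
\[
\dis_u(A):=\sum_{v\in N(u)\cap A}w_v .
\]
The optimum $\opt$ is the least value of $\max_{u\in L}\dis_u(A)$ over sets with $|A|\ge k$. Since weights are non-negative, it is attained with $|A|=k$.

For an integer $p\ge2$, define
\[
\Phi(A):=\sum_{u\in L}\dis_u(A)^p
\qquad\text{and}\qquad
B:=\frac{2p}{\ln p}.
\]
We use two consequences of the convexity of $x^p$. For $x,w\ge0$, the difference $(x+w)^p-x^p$ is non-decreasing in $x$, and it is at most $pw(x+w)^{p-1}$.

\begin{lemma}
\label{lem:scalar}
For all $x\ge0$, we have $(x+1)^{p-1}\le x^p+B^p$.
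\end{lemma}

\begin{proof}
Let $z:=\max\{x,B\}$. Since $\ln p\le2\sqrt p$, we have $\sqrt p\le B\le z$. Hence
\[
(x+1)^{p-1}\le z^{p-1}\Bigl(1+\frac1B\Bigr)^{p}\le z^{p-1}e^{p/B}=z^{p-1}\sqrt p\le z^p\le x^p+B^p. \qedhere
\]
\end{proof}

\section{The Greedy Algorithm}
\label{sec:greedy}

This section proves the following theorem.

\begin{theorem}
\label{thm:main}
Given an instance of \FKSS{} with non-negative weights, let $D:=\max\{3,\min\{\Delta,|L|\}\}$ and $p:=\lceil2\ln D\rceil$. Algorithm~\ref{alg:greedy} runs in polynomial time and returns a set $S$ of $k$ vertices with
\[
\max_{u\in L}\dis_u(S)\le\Bigl(1+\frac{30p}{\ln p}\Bigr)\opt=O\Bigl(\frac{\log D}{\log\log D}\Bigr)\opt .
\]
\end{theorem}

\paragraph{Algorithmic Intuition.}
The potential $\Phi$ makes a vertex expensive when its neighbors already have large disagreement. As long as cheap vertices remain, the algorithm has no reason to overload anyone. We will see that the optimal vertices it never selects provide such cheap alternatives until the end.

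\begin{algorithm}[htb]
\caption{Greedy Selection}
\label{alg:greedy}
\begin{algorithmic}[1]
\Require An instance $(G,w,k)$; an integer $p\ge2$.
\Ensure A set $S\subseteq R$ with $|S|=k$.
\State $S\gets\emptyset$.
\While{$|S|<k$}
\State Add to $S$ a vertex $v\in R\setminus S$ that minimizes $\Phi(S+v)$, breaking ties arbitrarily.
\EndWhile
\State \Return $S$.
\end{algorithmic}
\end{algorithm}

The algorithm evaluates $\Phi$ at most $k|R|$ times. For rational weights, each value of $\Phi$ is a rational number whose length is polynomial in $p$ and the input size. The running time is therefore polynomial, with exact arithmetic.

\subsection{Ratio Analysis}

Let $S$ be the output and let $O$ be an optimal solution with $|O|=k$. If $\opt=0$, then in every step some unselected vertex of $O$ keeps $\Phi$ at zero, so $S$ is optimal. Otherwise we scale the weights so that $\opt=1$, which does not affect the greedy choices. Thus $\dis_u(O)\le1$ for all $u\in L$.

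Let $Q:=O\setminus S$ and $r:=|Q|=|S\setminus O|$. We may assume $r\ge1$, as otherwise $S=O$. List $S\setminus O$ as $v_1,\dots,v_r$ in order of selection, and put
\[
A_i:=\{v_1,\dots,v_i\},\qquad \delta_i:=\Phi(A_i)-\Phi(A_{i-1}),\qquad h:=|N(Q)|\le\min\{|L|,r\Delta\},
\]
with $A_0=\emptyset$.

\begin{lemma}
\label{lem:step}
For $1\le i\le r$, we have $\delta_i\le\frac pr\bigl(\Phi(A_{i-1})+hB^p\bigr)$.
\end{lemma}

\begin{proof}
Let $S'$ be the set held by the algorithm just before it adds $v_i$, so $A_{i-1}\subseteq S'\subseteq A_{i-1}\cup O$. Every $o\in Q$ is available at this moment. Therefore
\begin{align*}
\delta_i&\le\Phi(S'+v_i)-\Phi(S') &&\text{(convexity, $A_{i-1}\subseteq S'$)}\\
&\le\Phi(S'+o)-\Phi(S') &&\text{(greedy choice)}\\
&\le p\sum_{u\in N(o)}w_o\bigl(\dis_u(A_{i-1})+\dis_u(O)\bigr)^{p-1} &&\text{(convexity, $S'+o\subseteq A_{i-1}\cup O$).}
\end{align*}
Summing over the $r$ vertices $o\in Q$ gives
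\begin{equation}
\label{eq:step}
r\delta_i\le p\sum_{u\in N(Q)}\dis_u(Q)\bigl(\dis_u(A_{i-1})+\dis_u(O)\bigr)^{p-1}.
\end{equation}
Since $\dis_u(Q)\le\dis_u(O)\le1$, Lemma~\ref{lem:scalar} bounds each of the $h$ terms by $\dis_u(A_{i-1})^p+B^p$.
\end{proof}

\paragraph{Wrapping Up.} It remains to solve this recurrence and look at a single element.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Psi_i:=\Phi(A_i)+hB^p$. Lemma~\ref{lem:step} says that $\Psi_i-\Psi_{i-1}=\delta_i\le\frac pr\Psi_{i-1}$. So for every $i\le r$,
\[
\Psi_i\le\Bigl(1+\frac pr\Bigr)^{r}\Psi_0\le h(eB)^p,
\qquad\text{and hence}\qquad
\delta_i\le\frac pr\,h(eB)^p\le p\Delta(eB)^p .
\]
Fix $u\in L$. The first bound gives $\dis_u(A_r)^p\le|L|(eB)^p$. Moreover, as $i$ goes from $0$ to $r$, the quantity $\dis_u(A_i)^p$ starts at zero and changes only when $v_i\in N(u)$. This happens at most $\Delta$ times, and each increase is at most $\delta_i$. The second bound thus gives $\dis_u(A_r)^p\le p\Delta^2(eB)^p$. Using $p\le2^p$ and $D^2\le e^p$, we obtain
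\[
\dis_u(A_r)^p\le\min\{|L|,p\Delta^2\}\,(eB)^p\le pD^2(eB)^p\le(2e^2B)^p .
\]
Finally, $S\subseteq O\cup A_r$, so $\dis_u(S)\le1+2e^2B\le1+\frac{30p}{\ln p}$.
\end{proof}

\section{Extensions}
\label{sec:ext}

\subsection{Other Weights and Objectives}

Suppose that selecting $v$ adds an amount $w_{uv}\ge0$ to the disagreement of each neighbor $u$. Section~\ref{sec:greedy} remains valid word for word, with $w_{uo}$ in place of $w_o$. Hence Theorem~\ref{thm:main} holds for Min-Max Selecting Items, and in particular it reproves the approximation ratio of Doerr~\cite{Doerr13}.

The conclusion of~\cite{LXZ25} asks about norm objectives. Here the greedy algorithm can be used as it stands. Guarantees of the order below were obtained for other load balancing problems by Makarychev and Sviridenko~\cite{MS14}, who round a fractional relaxation.

\begin{theorem}
\label{thm:norm}
For every integer $p\ge2$ and every $O\subseteq R$ with $|O|=k$, the output of Algorithm~\ref{alg:greedy} satisfies $\Phi(S)^{1/p}\le(1+\frac{2ep}{\ln p})\,\Phi(O)^{1/p}$.
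\end{theorem}

\begin{proof}
Assume $S\ne O$, and define $Q,r,A_i,\delta_i$ from this $O$ as before. The derivation of~\eqref{eq:step} used neither the optimality of $O$ nor the scaling. Applying Lemma~\ref{lem:scalar} to $x/y$ gives $y(x+y)^{p-1}\le x^p+B^py^p$ for $y>0$, and this is trivial for $y=0$. With $y=\dis_u(O)$, inequality~\eqref{eq:step} yields $\delta_i\le\frac pr(\Phi(A_{i-1})+B^p\Phi(O))$. Solving the recurrence as before gives $\Phi(A_r)\le(eB)^p\Phi(O)$. The theorem follows from $S\subseteq O\cup A_r$ and the triangle inequality.
\end{proof}

\subsection{Comparison with the Linear Program}

The algorithms of~\cite{LXZ25} compete even with fractional solutions. The greedy algorithm has this property too.

\begin{theorem}
\label{thm:lp}
Let $T>0$ and $x\in[0,1]^R$ satisfy $\sum_v x_v\ge k$ and $\sum_{v\in N(u)}w_vx_v\le T$ for all $u\in L$. Suppose also that $x_v=0$ whenever $w_v>T$. With $p$ as in Theorem~\ref{thm:main}, the output of Algorithm~\ref{alg:greedy} satisfies $\max_{u\in L}\dis_u(S)\le(1+\frac{60p}{\ln p})\,T$.
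\end{theorem}

\begin{proof}
Scale so that $T=1$, and decrease $x$ until $\sum_vx_v=k$. Now let $v_1,\dots,v_k$ be all the selected vertices in order, and let $S_i:=\{v_1,\dots,v_i\}$. Put $y_i:=1-x_{v_i}$ and $r:=\sum_iy_i=\sum_{o\in R\setminus S}x_o$. If $r=0$, then $x$ is the indicator vector of $S$ and we are done. Otherwise define
\[
a_{u,i}:=\sum_{j\le i:\,v_j\in N(u)}y_jw_{v_j},\qquad
q_u:=\sum_{o\in N(u)\setminus S}x_ow_o,\qquad
h:=\sum_{u\in L}q_u .
\]
The assumptions on $x$ give $a_{u,i}\le\dis_u(S_i)\le a_{u,i}+1$, $q_u\le1$, and $h\le\min\{|L|,r\Delta\}$. Let $\Psi_i:=\sum_ua_{u,i}^p+h(2B)^p$. Then
\[
\Psi_i-\Psi_{i-1}
\le y_i\bigl(\Phi(S_i)-\Phi(S_{i-1})\bigr)
\le\frac{y_ip}{r}\sum_{u\in L}q_u(a_{u,i-1}+2)^{p-1}
\le\frac{y_ip}{r}\,\Psi_{i-1}.
\]
The first inequality is convexity, using $0\le y_i\le1$ and $a_{u,i-1}\le\dis_u(S_{i-1})$. The second compares $v_i$ with each $o\in R\setminus S$ and averages with weights $x_o/r$; here $w_o\le1$ whenever $x_o>0$. The third uses $(a+2)^{p-1}\le a^p+(2B)^p$, which follows from Lemma~\ref{lem:scalar} applied to $a/2$.

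Since $\sum_iy_i=r$, we get $\Psi_i\le h(2eB)^p$ and $\Psi_i-\Psi_{i-1}\le p\Delta(2eB)^p$ for all $i$. The last steps in the proof of Theorem~\ref{thm:main}, with $2B$ in place of $B$, give $a_{u,k}\le4e^2B$. Hence $\dis_u(S)\le1+4e^2B\le1+\frac{60p}{\ln p}$.
\end{proof}

Li, Xu and Zhang~\cite[Section~4.4]{LXZ25} give unit-weight instances that have such a fractional solution with $T=1$, while $\opt=\Omega(\frac{\log\Delta}{\log\log\Delta})$. The bound of Theorem~\ref{thm:lp} is therefore tight up to a constant factor.

\section{Conclusion}

Both logarithmic guarantees for fair $k$-set selection follow from one greedy rule, with ratio $O(\frac{\log\Delta}{\log\log\Delta})$ for arbitrary non-negative weights. The analysis uses the cardinality constraint in an essential way, since every unselected optimal vertex must be a legal choice in every step. This fails when the solution has to be a base of a general matroid, so our proof leaves the matroid question of~\cite{LXZ25} unanswered. It would be interesting to know whether an equally elementary argument works there.

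\begin{thebibliography}{99}

\bibitem{ADGMS11}
S.~Aland, D.~Dumrauf, M.~Gairing, B.~Monien, and F.~Schoppmann.
Exact price of anarchy for polynomial congestion games.
\emph{SIAM J. Comput.}, 40(5):1211--1233, 2011.

\bibitem{AAG95}
B.~Awerbuch, Y.~Azar, E.~F. Grove, M.-Y. Kao, P.~Krishnan, and J.~S. Vitter.
Load balancing in the $L_p$ norm.
In \emph{FOCS}, pages 383--391, 1995.

\bibitem{BKNS10}
N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan.
On $k$-column sparse packing programs.
In \emph{IPCO}, 2010. arXiv:0908.2256.

\bibitem{CVZ10}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Dependent randomized rounding via exchange properties of combinatorial structures.
In \emph{FOCS}, 2010.

\bibitem{Doerr13}
B.~Doerr.
Improved approximation algorithms for the Min-Max Selecting Items problem.
\emph{Inf. Process. Lett.}, 113(19--21):747--749, 2013. arXiv:1304.7403.

\bibitem{HS19}
D.~G. Harris and A.~Srinivasan.
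The Moser--Tardos framework with partial resampling.
\emph{J. ACM}, 66(5), 2019. arXiv:1406.5943.

\bibitem{LXZ25}
S.~Li, C.~Xu, and R.~Zhang.
Logarithmic approximations for fair $k$-set selection.
In \emph{IJCAI}, pages 3943--3951, 2025. Section numbers refer to the full version, arXiv:2505.12123.

\bibitem{MS14}
K.~Makarychev and M.~Sviridenko.
Optimization problems with diseconomies of scale via decoupling.
arXiv:1404.3248, 2014.

\bibitem{MT10}
R.~A. Moser and G.~Tardos.
A constructive proof of the general Lov\'asz Local Lemma.
\emph{J. ACM}, 57(2), 2010.

\bibitem{Sri06}
A.~Srinivasan.
An extension of the Lov\'asz Local Lemma, and its applications to integer programming.
\emph{SIAM J. Comput.}, 36(3), 2006. arXiv:cs/0307043.

\bibitem{Young95}
N.~E. Young.
Randomized rounding without solving the linear program.
In \emph{SODA}, 1995. arXiv:cs/0205036.

\end{thebibliography}

\end{document}
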